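\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\law}[1]{\mathcal{L}(#1)}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Identifying a single-server queue with dependent inter-arrival times from its departures and mean service time}
\author{Claude}
\date{Autonomous unpublished manuscript}
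\maketitle

\begin{abstract}
We consider a stable G/GI/1 queue whose inter-arrival times form an arbitrary stationary ergodic sequence with finite mean. Service times are assumed to take arbitrarily small values and to exceed the mean inter-arrival time with positive probability. We prove that the law of the departure process determines the service distribution up to an exponential tilt. Together with the mean service time, it determines both the service distribution and the entire law of the arrival process. Given that mean, these two laws and the stationary waiting time distribution can be estimated consistently from one sequence of departure times. Neither the mean nor either condition on the service times can be dispensed with in general. It follows that M/M/1 is the only stable G/GI/1 queue with positive mean service time and Poisson output.
\end{abstract}

\textbf{Keywords:} Queuing; G/GI/1 queue; Dependent inter-arrival times; Departure process; Identifiability; Burke's theorem

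\section{Introduction}

In 1956 Burke \cite{burke} showed that the customers leaving a stationary M/M/1 queue form a Poisson process whose rate does not depend on the speed of the server. This fact underlies much of the theory of queuing networks. For a statistician it is also a warning that the output of a queue may conceal what happens inside. Yet completion times are often the only data recorded, as in transaction logs or in traffic measured downstream of a bottleneck. It is therefore natural to ask how much they reveal.

We work with one server, an unlimited waiting room and the first-in, first-out discipline. Customer $n\in\Z$ arrives at time $A_n$, where $A_0=0$ and $A_n-A_{n-1}=Z_n\ge 0$, and needs service time $S_n\ge0$. The following hypothesis is in force throughout.

\begin{assumption}\label{basic}
The sequence $Z=(Z_n)_{n\in\Z}$ is stationary and ergodic. The $S_n$ are i.i.d.\ with law $G$ and independent of $Z$. Moreover, $0<\E[S_0]<\E[Z_0]<\infty$.
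\end{assumption}

By a \emph{queue} we mean a pair $\q=(\law{Z},G)$ satisfying Assumption \ref{basic}. Loynes \cite{loynes} proved that
\[
W_n=\sup_{k\le n}\sum_{j=k}^{n-1}(S_j-Z_{j+1}),\qquad n\in\Z,
\]
is a finite, stationary and ergodic solution of $W_{n+1}=(W_n+S_n-Z_{n+1})_+$. The waiting times of a system started empty agree with it from some random index on. We write $\mu_*=\law{W_0}$. Customer $n$ leaves at time $T_n=A_n+W_n+S_n$, so that
\begin{equation}\label{eq:T}
T_n=\max(T_{n-1},A_n)+S_n.
\end{equation}
The inter-departure times $D_n=T_n-T_{n-1}$ are stationary and ergodic, and $S_n\le D_n\le S_n+Z_n$. Since $(T_n-A_n)/n\to0$ in probability, $\E[D_1]=\E[Z_0]$. We call $\D(\q):=\law{(D_n)_{n\ge1}}$ the \emph{departure law} of $\q$.

Lovas and R\'asonyi \cite{lr} set out to make such systems accessible to statistics without assuming independent arrivals. Under a G\"artner-Ellis type condition and assumptions on tails and densities, they obtained a rate for the convergence to $\mu_*$ and a law of large numbers for functionals of the waiting times. Central limit theorems under mixing conditions followed in \cite{lovas}. To estimate $\mu_*$ by these results, one has to observe the waiting times. Here we suppose that only departures are seen, and that $\law{Z}$ and $G$ are both unknown.

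The classical results on this inverse problem concern renewal arrivals. Kovalenko \cite{kovalenko} reconstructed the M/G/1 queue from its output, apart from Burke's case, and Ivnitskii \cite{ivnitskii} treated GI/M/1. Ross \cite{ross} identified GI/G/$k$ systems from the queue length process. Disney, Farrell and de Morais \cite{disney} determined the M/G/1 queues with renewal output; see \cite{daley} for a survey of such characterizations. Larson's queue inference engine \cite{larson} assumes Poisson arrivals and uses the times at which services begin as well as those at which they end. For dependent arrivals, Heckm\"uller and Wolfinger \cite{hw} proposed estimators of arrival parameters from the output of a deterministic server, and Anantharam \cite{anantharam} showed that Poisson processes are the only ergodic inputs whose law an exponential node preserves. A recent overview of inference for queues is \cite{ant}. We know of no earlier identification theorem in which both an arbitrary ergodic input and a general service law are unknown.

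Such a theorem may look implausible, since the unknown arrival law alone has as many degrees of freedom as the observed departure law. We show that, nevertheless, at most one real parameter is lost.

We write $\law{X}$ for the law of $X$ and $\M_1(\mathcal{Y})$ for the probabilities on a Polish space $\mathcal{Y}$, with the weak topology. Sequence spaces carry the product topology. Primes mark the objects belonging to a second queue $\q'$. For a random variable $X\ge0$ we put $\alpha(X):=\sup\{t\ge0:\E[e^{tX}]<\infty\}$.

\begin{definition}
For $G\in\M_1(\R_+)$ and $u\in\R$, the \emph{exponential tilt} of $G$ is
\[
G_u(\dint y):=\frac{e^{-uy}\,G(\dint y)}{\int e^{-uz}\,G(\dint z)},
\]
provided that the denominator is finite.
\end{definition}

Our first theorem concerns the server and our second the arrivals.

\begin{theorem}\label{thm:service}
Let $\D(\q)=\D(\q')$. Assume that $\P(S_0>\E[Z_0])>0$ and $\E[S_0']>\min\supp G$. Then $G'=G_\theta$ for some $\theta\in\R$.
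\end{theorem}

\begin{theorem}\label{thm:arrival}
Let $\D(\q)=\D(\q')$. If $G=G'$ and $0\in\supp G$, then $\law{Z}=\law{Z'}$.
\end{theorem}

To combine them we need the following condition. It holds whenever $G$ has full support, and in particular in both main theorems of \cite{lr}.

\begin{assumption}\label{range}
We have $0\in\supp G$ and $\P(S_0>\E[Z_0])>0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\q$ satisfy Assumption \ref{range}, and let $\q'$ be any queue with the same departure law. Then $G'=G$ and $\law{Z'}=\law{Z}$, provided that one of the following holds:
\begin{enumerate}
\item[(a)] $\E[S_0']=\E[S_0]$;
\item[(b)] $\alpha(S_0)<\infty$, $\alpha(S_0)\le\alpha(Z_0)$ and $\alpha(S_0')\le\alpha(Z_0')$.
\end{enumerate}
\end{theorem}

Part (b) describes a class within which departures alone suffice. It contains all queues satisfying Assumption \ref{range} whose service times have no exponential moment, whatever the arrivals. It also contains the queues of the second main theorem of \cite{lr}, where $Z_0$ has a doubly exponential tail and the service density has an exponential lower bound.

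\begin{remark}
{\rm None of the three hypotheses of Theorem \ref{thm:main}(a) can be omitted.

(i) By Burke's theorem, all stable M/M/1 queues with a given arrival rate have the same departure law. Their service laws are tilts of each other, so the mean service time is needed.

(ii) Let $(U_n)$ and $(V_n)$ be independent i.i.d.\ sequences, uniform on $[0,1]$ and on $\{0,1\}$ respectively. Compare arrival times $3n+U_n$ and services $V_n$ with arrival times $3n+V_n$ and services $U_n$. Nobody waits, and in both systems customer $n$ leaves at $3n+U_n+V_n$. Only the condition $\P(S_0>\E[Z_0])>0$ fails.

(iii) Let $S_0-1$ be standard exponential, and let $Z$ alternate between $t\in[0,1]$ and $6-t$, with a uniformly random phase. The second customer of each close pair starts service when the first one leaves. Hence the departure law does not depend on $t$, although the arrival law does. Only the condition $0\in\supp G$ fails.}
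\end{remark}

The identification is stable enough to be carried out from data.

\begin{theorem}\label{thm:est}
There are measurable maps $\widehat\q_N$, $N\ge1$, from $\R_+^{N+1}$ into a countable set of queues with the following property. Let $\q$ satisfy Assumption \ref{range} and let $m_N\to\E[S_0]$ almost surely. Then, almost surely, the service law, the arrival law and the stationary waiting time law of
\[
\widehat\q_N(D_1,\dots,D_N,m_N)
\]
converge weakly to $G$, $\law{Z}$ and $\mu_*$, respectively. The same holds if the observed system starts empty.
\end{theorem}

For $m_N$ one may take the total busy time of the server divided by $N$. Thus the probability that the wait exceeds $w_0$, the example put forward in \cite{lr}, can be estimated at every continuity point $w_0$ of $\mu_*$ without observing any arrival or waiting time.

Two structural consequences follow. The first is a converse to Burke's theorem with no assumption on the dependence of the arrivals.

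\begin{corollary}\label{cor:burke}
A queue has i.i.d.\ exponential inter-departure times if and only if it is an M/M/1 queue.
\end{corollary}

The second concerns stations in series, a standard source of dependent arrivals. The stations have independent i.i.d.\ service sequences, independent of the input, and each satisfies Assumption \ref{basic}. Weber \cite{weber} proved that exponential stations can be permuted without changing the output. This can only happen among tilts.

\begin{corollary}\label{cor:tandem}
Consider stations in series whose service laws have unbounded support.
\begin{enumerate}
\item[(a)] If, for a single ergodic input, the two orders of two stations give the same departure law, then their service laws are tilts of each other.
\item[(b)] Let two lines of equal length, with possibly different ergodic inputs, have the same departure law, and let all the supports contain $0$. Suppose that in each position the two service laws either have equal means or both have no exponential moment. Then the service laws agree in every position, and the inputs have the same law.
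\end{enumerate}
\end{corollary}

Theorem \ref{thm:service} rests on rare stretches of fast departures. We show that, for every deterministic arrival sequence, such a stretch ends with an almost constantly busy server whose service times are locally a tilt of $G$. This is a form of the Gibbs conditioning principle \cite{csiszar}. Tilts of the service law also appear in the large deviation theory of departures in \cite{gop}. The new point is that the estimate is uniform in the arrivals, so no mixing or G\"artner-Ellis type condition is needed. For Theorem \ref{thm:arrival} we factor the queue into one convolution per customer and apply Titchmarsh's theorem.

\begin{remark}
{\rm We do not determine all the service laws for which the tilt is really ambiguous, and we do not treat several servers. The estimator is of minimum distance type \cite{wolfowitz}; we claim neither a rate of convergence nor an efficient algorithm.}
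\end{remark}

Section \ref{sec:prescribed} develops the estimates for prescribed arrival times. Sections \ref{sec:service}, \ref{sec:arrival} and \ref{sec:est} treat the service law, the arrival law and the estimator, in this order.

\section{Queues with prescribed arrival times}\label{sec:prescribed}

Let $\X$ be the Polish space of nondecreasing sequences $x=(x_n)_{n\ge1}$ in $\R_+$. Given $x\in\X$ and service times $S_1,S_2,\dots$, define
\begin{equation}\label{eq:d}
d_0:=0,\qquad d_n:=\max(d_{n-1},x_n)+S_n,\qquad I_n:=(x_n-d_{n-1})_+.
\end{equation}
Thus $I_n$ is the idle time before the $n$th service, and $D_n:=d_n-d_{n-1}=S_n+I_n$. For $\pi\in\M_1(\X)$ and $G\in\M_1(\R_+)$, let $\P_{\pi,G}$ be the probability under which $x$ has law $\pi$ and the $S_n$ are i.i.d.\ with law $G$, independent of $x$. Let $\D(\pi,G)$ be the law of $(D_n)_{n\ge1}$ under $\P_{\pi,G}$.

A stationary queue takes this form when it is viewed from a departure.

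\begin{lemma}\label{lem:view}
For a queue $\q$, let $\pi_\q$ be the law of the sequence $x_n:=(A_n-T_0)_+$, $n\ge1$. Then $\D(\q)=\D(\pi_\q,G)$, and $\pi_\q(x_n=0)\to0$ as $n\to\infty$. Furthermore, for $k,n\ge1$ and bounded measurable $\Phi:\R_+^{2k}\to\R$,
\begin{equation}\label{eq:recover}
\Big|\E\big[\Phi\big((Z_j,W_j)_{1\le j\le k}\big)\big]-\E_{\pi_\q,G}[\Phi_n]\Big|\le2\|\Phi\|_\infty\,\pi_\q(x_n=0),
\end{equation}
where $\Phi_n:=\Phi\big((x_j-x_{j-1},(d_{j-1}-x_j)_+)_{n<j\le n+k}\big)$.
\end{lemma}

\begin{proof}
The time $T_0$ is a function of $Z$ and $(S_j)_{j\le0}$, so $x$ is independent of $(S_j)_{j\ge1}$. By \eqref{eq:T}, $d_n=T_n-T_0$ solves \eqref{eq:d}. This gives the first claim. The second holds because $A_n\to\infty$ almost surely. On $\{x_n>0\}$ we have, for all $j>n$,
\[
x_j-x_{j-1}=Z_j,\qquad (d_{j-1}-x_j)_+=(T_{j-1}-A_j)_+=W_j.
\]
Now \eqref{eq:recover} follows from stationarity.
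\end{proof}

For the rest of this section, fix $\beta>0$ and a law $G$ with finite mean. For $u\ge0$ put $\Lambda(u):=\ln\int e^{-uy}G(\dint y)$, and let $m(u)=-\Lambda'(u)$ be the mean of $G_u$. The function $m$ is continuous on $[0,\beta]$, and $G_u$ decreases stochastically as $u$ increases.

We reward fast departures. For $x\in\X$ and $n\ge1$, define a law for $(S_1,\dots,S_n)$ by
\[
\dint\widetilde P_{x,n}:=\frac{e^{-\beta d_n}\,\dint G^{\otimes n}}{\int e^{-\beta d_n}\,\dint G^{\otimes n}}.
\]
Let $J_k:=I_{k+1}+\dots+I_n$. The next lemma is the key estimate. Up to a subexponential factor, $\widetilde P_{x,n}$ is dominated by a product of tilts, and idling is penalized wherever the tilt is positive.

\begin{lemma}\label{lem:product}
There is a sequence $\rho_n\to0$, depending only on $G$ and $\beta$, with the following property. For all $x\in\X$ and $n\ge1$ there are $0\le u_1\le\dots\le u_n\le\beta$ such that, with $P^u:=G_{u_1}\otimes\dots\otimes G_{u_n}$,
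\begin{equation}\label{eq:density}
\frac{\dint\widetilde P_{x,n}}{\dint P^u}\le\exp(n\rho_n-u_kJ_k),\qquad 1\le k\le n.
\end{equation}
\end{lemma}

\begin{proof}
Iterating \eqref{eq:d} gives
\[
d_n=\max_{1\le k\le n}Y_k,\qquad Y_k:=x_k+S_k+\dots+S_n.
\]
To a probability vector $p=(p_1,\dots,p_n)$ associate $u_j:=\beta(p_1+\dots+p_j)$, and choose $p$ to minimize the continuous function
\[
f(p):=\sum_{j=1}^n\Lambda(u_j)-\beta\sum_{k=1}^np_kx_k.
\]
Write $E^u$ for the expectation under $P^u$, and put $y_k:=E^u[Y_k]=x_k+\sum_{j=k}^nm(u_j)$. If $p_k>0$, moving mass from $k$ to $i$ changes $f$ at rate $\beta(y_k-y_i)$, which must be nonnegative. Hence
\begin{equation}\label{eq:kkt}
\sum_kp_ky_k=\max_ky_k.
\end{equation}

Set $R:=d_n-\sum_kp_kY_k\ge0$. Then $\beta d_n=\beta R+\beta\sum_kp_kx_k+\sum_ju_jS_j$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\frac{\dint\widetilde P_{x,n}}{\dint P^u}=\frac{e^{-\beta R}}{E^u[e^{-\beta R}]}\le\exp\big(\beta E^u[R]-\beta R\big).
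\end{equation}
For $i\le k$ we have $d_k\ge x_i+S_i+\dots+S_k$, and $d_n=d_k+S_{k+1}+\dots+S_n+J_k$. Thus $d_n-Y_i\ge J_k$, and
\[
\beta R\ge\beta\sum_{i\le k}p_i(d_n-Y_i)\ge u_kJ_k.
\]

It remains to bound $E^u[R]$. By \eqref{eq:kkt},
\[
E^u[R]=E^u\big[\max_kY_k\big]-\max_ky_k\le E^u\bigg[\max_k\Big|\sum_{j=k}^n(S_j-m(u_j))\Big|\bigg].
\]
Split $S_j=\min(S_j,b)+(S_j-b)_+$. By Doob's inequality, the centered bounded parts contribute at most $2b\sqrt n$. The centered remainders contribute at most $2n\int(y-b)_+G(\dint y)$, because each $G_{u_j}$ is stochastically smaller than $G$. Taking $b=n^{1/4}$, we obtain \eqref{eq:density} from \eqref{eq:jensen} with
\[
\rho_n:=2\beta\Big(n^{-1/4}+\int(y-n^{1/4})_+\,G(\dint y)\Big).\qedhere
\]
\end{proof}

We now translate this into a statement about the departures alone. For an integer $r\ge1$, equip $\R^r$ with the maximum norm and put
\[
\phi(y):=(e^{-y},e^{-2y},\dots,e^{-ry}),\qquad\gamma_G(u):=\int\phi\,\dint G_u.
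\]
The function $\phi$ is $r$-Lipschitz on $\R_+$, and $\gamma_G$ is continuous on $[0,\beta]$. Given $\delta\in(0,1)$ and an integer $K\ge1$, let $\ell:=\lfloor\delta n/K\rfloor$, where $n$ is so large that $\ell\ge1$. Divide the last $K\ell$ elements of $\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_K$ of length $\ell$, and put
\[
L_i:=\frac1\ell\sum_{j\in B_i}\phi(D_j),\qquad 1\le i\le K.
\]
For $\eps>0$, let $H_n(G)$ be the event that more than half of $L_1,\dots,L_K$ lie within distance $\eps$ of the curve $\gamma_G([0,\beta])$.

\begin{lemma}\label{lem:blocks}
Let $0<\xi<m(0)$. There is $\delta_0\in(0,1)$ such that, for all $\delta\in(0,\delta_0]$, $r\ge1$ and $\eps>0$, every sufficiently large $K$ satisfies
\[
\lim_{n\to\infty}\ \sup_{x\in\X}\ \widetilde P_{x,n}\big(\{d_n\le\xi n\}\setminus H_n(G)\big)=0.
\]
\end{lemma}

\begin{proof}
Choose $\eta\in(0,\beta]$ and $\delta_0\in(0,1)$ with $(1-\delta_0)m(\eta)>\xi$. Take $K$ so large that $\|\gamma_G(u)-\gamma_G(v)\|\le\eps/3$ whenever $u,v\in[0,\beta]$ and $|u-v|\le2\beta/K$. Fix $x$ and $n$, let $u_1,\dots,u_n$ be given by Lemma \ref{lem:product}, and put $k:=n-K\ell\ge(1-\delta_0)n$.

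Suppose first that $u_k<\eta$. Under $P^u$ the variables $S_1,\dots,S_k$ are independent and stochastically larger than $G_\eta$. On $\{d_n\le\xi n\}$ their average is at most $\xi/(1-\delta_0)<m(\eta)$. The Chernoff bound for the lower tail and \eqref{eq:density} give
\[
\widetilde P_{x,n}(d_n\le\xi n)\le e^{n\rho_n-cn},
\]
where $c>0$ depends neither on $x$ nor on $n$.

Suppose next that $u_k\ge\eta$. By \eqref{eq:density},
\[
\widetilde P_{x,n}\Big(J_k>\frac{\eps\ell}{3r}\Big)\le\exp\Big(n\rho_n-\frac{\eta\eps\ell}{3r}\Big).
\]
By \eqref{eq:density} and Hoeffding's inequality under $P^u$,
\[
\widetilde P_{x,n}\bigg(\max_{i\le K}\Big\|\frac1\ell\sum_{j\in B_i}\big(\phi(S_j)-\gamma_G(u_j)\big)\Big\|>\frac\eps3\bigg)\le2Kr\exp\Big(n\rho_n-\frac{2\eps^2\ell}{9}\Big).
\]
Since $D_j=S_j+I_j$, outside these two events each $L_i$ is within $2\eps/3$ of $\ell^{-1}\sum_{j\in B_i}\gamma_G(u_j)$. The $u_j$ are nondecreasing and lie in $[0,\beta]$, so on more than half of the blocks they vary by at most $2\beta/K$. For such a block, $L_i$ is within $\eps$ of the curve. Hence $H_n(G)$ occurs.

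As $\ell\sim\delta n/K$, all three bounds tend to zero, uniformly in $x$.
\end{proof}

\section{Proof for the service law}\label{sec:service}

We first check that fast departures are at worst exponentially rare. The server can build up a long queue by itself, so nothing beyond ergodicity is required of the arrivals.

\begin{lemma}\label{lem:lower}
Let $\q$ be a queue with $\P(S_0>\E[Z_0])>0$, and let $\zeta>\min\supp G$. Then there is $C<\infty$ such that $\P(T_n-T_0\le\zeta n)\ge e^{-Cn}$ for all large $n$.
\end{lemma}

\begin{proof}
Choose $\E[Z_0]<z<b$ with $\P(S_0>b)>0$, and put $M:=\lceil zn/(b-z)\rceil$. The events
\[
\{A_n-A_{-M}\le z(n+M)\},\qquad\{S_{-M},\dots,S_0>b\},\qquad\{S_1,\dots,S_n\le\zeta\}
\]
are independent. By stationarity and the ergodic theorem, the first has probability at least $1/2$ for large $n$. On the first two,
\[
T_0\ge A_{-M}+Mb\ge A_{-M}+z(n+M)\ge A_n.
\]
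So on all three, $T_n-T_0=S_1+\dots+S_n\le\zeta n$. Their intersection has probability at least $\frac12\P(S_0>b)^{M+1}\P(S_0\le\zeta)^n$, and $M=O(n)$.
\end{proof}

The next proposition allows the competing arrivals to be non-stationary, which will be needed in Section \ref{sec:est}.

\begin{proposition}\label{prop:tilt}
Let $\q$ be a queue with $\P(S_0>\E[Z_0])>0$. Let $\pi'\in\M_1(\X)$, and let $G'\in\M_1(\R_+)$ have a finite mean $m'>\min\supp G$. If $\D(\pi',G')=\D(\q)$, then $G'=G_\theta$ for some $\theta\in\R$. If moreover $m'=\E[S_0]$, then $G'=G$.
\end{proposition}

\begin{proof}
The law $G$ is not a point mass, since $S_0$ can exceed $\E[Z_0]>\E[S_0]$. We may therefore choose
\[
\min\supp G<\zeta<\xi<\min(\E[S_0],m').
\]
Let $C$ be given by Lemma \ref{lem:lower}, and fix $\beta>C/(\xi-\zeta)$. Let $\widetilde\D_n$ be the probability obtained from $\D(\q)$ by weighting with $e^{-\beta d_n}$, where $d_n=D_1+\dots+D_n$, and normalizing. For large $n$,
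\begin{equation}\label{eq:fast}
\widetilde\D_n(d_n>\xi n)\le\frac{e^{-\beta\xi n}}{e^{-\beta\zeta n}e^{-Cn}},
\end{equation}
and the right-hand side tends to zero.

If $\P_{\pi_\q,G}$ is weighted with $e^{-\beta d_n}$, the conditional law of $(S_1,\dots,S_n)$ given $x$ becomes $\widetilde P_{x,n}$. So the law of $(D_1,\dots,D_n)$ under $\widetilde\D_n$ is a mixture over $x$ of its laws under $\widetilde P_{x,n}$. Since $\D(\q)=\D(\pi',G')$, it is also a mixture of the corresponding laws built from $G'$. We apply Lemma \ref{lem:blocks} to both $G$ and $G'$ and use \eqref{eq:fast}. For any $r$ and $\eps$, a small enough $\delta$ and a large enough $K$ then give
\begin{equation}\label{eq:both}
\widetilde\D_n\big(H_n(G)\cap H_n(G')\big)\to1.
\end{equation}

Suppose that $G_u\ne G'_v$ for all $u,v\in[0,\beta]$. A law on $\R_+$ is determined by the values of its Laplace transform at the positive integers. Hence the open sets $\{(u,v):\gamma_G(u)\ne\gamma_{G'}(v)\}$, which increase with $r$, cover $[0,\beta]^2$. By compactness there are $r$ and $\eps>0$ for which the curves $\gamma_G([0,\beta])$ and $\gamma_{G'}([0,\beta])$ are more than $2\eps$ apart. But on $H_n(G)\cap H_n(G')$ some $L_i$ is within $\eps$ of both curves. This event is therefore empty, contradicting \eqref{eq:both}.

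Thus $G_u=G'_v$ for some $u,v$, which means that $G'=G_{u-v}$. Finally, a tilt with $\theta\ne0$ strictly changes the mean of a non-degenerate law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:service}.]
Apply Proposition \ref{prop:tilt} with $\pi'=\pi_{\q'}$, using Lemma \ref{lem:view}.
\end{proof}

\section{Proof for the arrival law}\label{sec:arrival}

We use Titchmarsh's convolution theorem in the following form, a special case of Theorem 4.3.3 of \cite{hormander}. If $\sigma$ and $\tau$ are nonzero finite signed measures on $\R$ with compact supports, then $\sigma*\tau\ne0$ and
\begin{equation}\label{eq:titch}
\min\supp(\sigma*\tau)=\min\supp\sigma+\min\supp\tau.
\end{equation}

\begin{lemma}\label{lem:inj}
Let $0\in\supp G$. If $\pi,\pi'\in\M_1(\X)$ and $\D(\pi,G)=\D(\pi',G)$, then $\pi=\pi'$.
\end{lemma}

\begin{proof}
Fix $n$, and let $\X_n$ be the set of nondecreasing vectors in $\R_+^n$. For $1\le k\le n$ and $s\ge0$ define $U_k^s:\X_n\to\X_n$ by
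\[
(U_k^sx)_j:=\begin{cases}x_j,&j<k,\\ \max(x_j,x_k+s),&j\ge k.\end{cases}
\]
This map delays customer $k$ by $s$ and holds back the customers behind. Induction on $k$ shows that
\[
U_k^{S_k}\cdots U_1^{S_1}x=\big(d_1,\dots,d_k,\max(x_{k+1},d_k),\dots,\max(x_n,d_k)\big).
\]
So the law of $(d_1,\dots,d_n)$ is obtained from that of $(x_1,\dots,x_n)$ by applying in turn the kernels $Q_k(x,\cdot):=\law{U_k^{S_k}x}$, $k=1,\dots,n$. As $n$ is arbitrary, it suffices to prove that $\nu Q_k=0$ implies $\nu=0$ for every finite signed measure $\nu$ on $\X_n$.

Let $\nu Q_k=0$, let $\psi$ be bounded and continuous on $\X_n$, and let $t>0$. For $x$ with $x_k\le t$ put
\[
\psi_t(x):=\psi\big(x_1,\dots,x_{k-1},t,\max(x_{k+1},t),\dots,\max(x_n,t)\big).
\]
Then $\psi_t(U_k^sx)=\psi_t(x)$ whenever $x_k+s\le t$. Define a signed measure on $[0,t]$ by
\[
\sigma(B):=\int_{\{x_k\in B\}}\psi_t\,\dint\nu.
\]
For every Borel set $B\subset[0,t]$,
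\[
(\sigma*G)(B)=\iint_{\{x_k+s\in B\}}\psi_t(U_k^sx)\,G(\dint s)\,\nu(\dint x)=\int_{\{x_k\in B\}}\psi_t\,\dint(\nu Q_k)=0.
\]
Here $G$ may be replaced by its restriction $\tau$ to $[0,t]$, and $\min\supp\tau=0$. By \eqref{eq:titch}, $\sigma$ vanishes on $[0,t)$.

Now let $h>0$. Take $t=jh$ and $B=[(j-1)h,jh)$, and sum over $j\ge1$:
\[
\int\sum_{j\ge1}1_{\{(j-1)h\le x_k<jh\}}\,\psi_{jh}(x)\,\nu(\dint x)=0.
\]
As $h\to0$, the integrand converges boundedly to $\psi(x)$. Hence $\int\psi\,\dint\nu=0$, and so $\nu=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arrival}.]
Lemmas \ref{lem:view} and \ref{lem:inj} give $\pi_\q=\pi_{\q'}$. Letting $n\to\infty$ in \eqref{eq:recover}, we see that $Z$ and $Z'$ have the same finite-dimensional distributions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}.]
Since $\E[S_0']>0=\min\supp G$, Proposition \ref{prop:tilt} gives $G'=G_\theta$, and in case (a) it gives $G'=G$.

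In case (b), recall that $S_1\le D_1\le S_1+Z_1$, where $S_1$ and $Z_1$ are independent. Thus $\alpha(S_0)\le\alpha(Z_0)$ implies $\alpha(D_1)=\alpha(S_0)$. In the same way $\alpha(D_1')=\alpha(S_0')$, so that $\alpha(S_0')=\alpha(S_0)<\infty$. On the other hand, $G'=G_\theta$ implies $\alpha(S_0')=\alpha(S_0)+\theta$. Hence $\theta=0$.

In both cases Theorem \ref{thm:arrival} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:burke}.]
One direction is Burke's theorem \cite{burke}: the stationary inter-departure times of a stable M/M/1 queue are i.i.d.\ with the inter-arrival law. Conversely, let $\q'$ have i.i.d.\ exponential inter-departure times with rate $\lambda$. Then $1/\lambda=\E[Z_0']>\E[S_0']$. The M/M/1 queue $\q$ with arrival rate $\lambda$ and mean service time $\E[S_0']$ satisfies Assumption \ref{range} and has the same departure law. By Theorem \ref{thm:main}(a), $\q'=\q$.
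\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tandem}.]
The input of the last station of a line is stationary, ergodic and independent of that station's service times. So the last station is itself a queue.

For (a), label the two service laws so that $\min\supp G\le\min\supp G'$. Then $\E[S_0']>\min\supp G$, and Theorem \ref{thm:service} applies to the last stations of the two orders.

For (b), Theorem \ref{thm:main} shows that the last stations have the same service law and the same arrival law. Remove them and repeat.
\end{proof}

\section{Proof of consistency}\label{sec:est}

To a queue we associate the point
\[
\Theta(\q):=\big(\D(\q),\E[D_1],\E[S_0]\big)
\]
of the separable metrizable space $\M_1(\R_+^{\mathbb{N}})\times\R^2$. Fix a metric $\varrho$ for this space. We show that the inverse of $\Theta$ is continuous at every queue satisfying Assumption \ref{range}.

\begin{lemma}\label{lem:cont}
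Let $\q$ satisfy Assumption \ref{range}, and let $\q_i$, $i\ge1$, be arbitrary queues with $\Theta(\q_i)\to\Theta(\q)$. Then the service laws, the arrival laws and the stationary waiting time laws of the $\q_i$ converge weakly to those of $\q$.
\end{lemma}

\begin{proof}
Write $G^{(i)}$ for the service law of $\q_i$, and put $\pi_i:=\pi_{\q_i}$. Since $S_1\le D_1$ and $x_n\le D_1+\dots+D_n$, the sequences $(G^{(i)})$ and $(\pi_i)$ are tight. The laws of $D_1$ converge together with their means, so they are uniformly integrable. The same is then true of the $G^{(i)}$.

Let $(\pi',G')$ be a subsequential limit of $(\pi_i,G^{(i)})$. By uniform integrability, $G'$ has mean $\E[S_0]>0=\min\supp G$. The recursion \eqref{eq:d} is continuous in the arrival and service times, so $\D(\pi',G')=\D(\q)$. Proposition \ref{prop:tilt} gives $G'=G$, and then Lemma \ref{lem:inj} gives $\pi'=\pi_\q$. Hence $G^{(i)}\to G$ and $\pi_i\to\pi_\q$.

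Now let $\Phi$ in Lemma \ref{lem:view} be bounded and continuous. For fixed $n$ we have $\E_{\pi_i,G^{(i)}}[\Phi_n]\to\E_{\pi_\q,G}[\Phi_n]$. Also $\limsup_i\pi_i(x_n=0)\le\pi_\q(x_n=0)$, because $\{x_n=0\}$ is closed. Let $e_i$ and $e$ be the expectations of $\Phi((Z_j,W_j)_{1\le j\le k})$ in $\q_i$ and in $\q$. Applying \eqref{eq:recover} to both queues, we get
\[
\limsup_{i\to\infty}|e_i-e|\le4\|\Phi\|_\infty\,\pi_\q(x_n=0).
\]
The right-hand side tends to zero as $n\to\infty$. Thus the finite-dimensional distributions of $(Z,W)$ converge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}.]
A subset of a separable metric space is separable. We can therefore fix queues $\q^{1},\q^{2},\dots$ whose images under $\Theta$ are dense in the range of $\Theta$. From the data form
\[
\widehat\Theta_N:=\bigg(\frac1N\sum_{k=1}^N\delta_{(D_k,\dots,D_N,0,0,\dots)},\ \frac1N\sum_{k=1}^ND_k,\ m_N\bigg),
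\]
where $\delta_y$ is the unit mass at $y$. Let $\widehat\q_N$ be the first $\q^{j}$ such that
\[
\varrho\big(\Theta(\q^{j}),\widehat\Theta_N\big)<\inf_i\varrho\big(\Theta(\q^{i}),\widehat\Theta_N\big)+\frac1N.
\]
This is a measurable function of $(D_1,\dots,D_N,m_N)$.

Apply the ergodic theorem to $D_1$ and to a countable convergence-determining family of bounded continuous functions, each depending on finitely many coordinates. It shows that $\widehat\Theta_N\to\Theta(\q)$ almost surely. Starting the system empty alters only finitely many of the $D_k$, so the limit is the same in that case. By density, the infimum above is at most $\varrho(\Theta(\q),\widehat\Theta_N)$. Consequently,
\[
\varrho\big(\Theta(\widehat\q_N),\Theta(\q)\big)\le2\varrho\big(\widehat\Theta_N,\Theta(\q)\big)+\frac1N\to0\quad\text{almost surely},
\]
and the theorem follows from Lemma \ref{lem:cont}.
\end{proof}

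\end{document}
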